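# The Exact Value of Subspace Prior Information in Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $n\times n$ matrix of rank $r=o(n)$ from $\alpha rn$ Gaussian measurements when estimates of its column and row spaces are available. Earlier work gives conditions under which particular weighted methods succeed. We determine the smallest mean squared error that any method can reach, as a function of $\alpha$, the noise level, all principal angles and an $r\times r$ core matrix. A polynomial-time greedy algorithm attains this error for every matrix and every prior, without weights and without knowing the angles. The matching lower bound holds with or without noise. If the angles are at most $\theta$ and there is no noise, a worst-case relative squared error $E$ takes exactly $rn\,[1+\sqrt{1-E}-E\cot^2\theta/\sqrt{1-E}]_++o(rn)$ measurements.

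## I. Introduction

Seismic interpolation, collaborative filtering and channel estimation all require a low-rank matrix to be estimated from few linear measurements. We consider a matrix $X\in\mathbb R^{n\times n}$ of rank $r$ and the measurements

$$y_i=\langle A_i,X\rangle+\sigma\xi_i,\qquad i=1,\dots,p, \tag{1}$$

written $y=\mathcal AX+\sigma\xi$. The entries of the $A_i$ and of $\xi$ are independent standard Gaussians, and $\sigma\ge0$.

In these applications one often has subspaces $\widetilde{\mathcal U}$ and $\widetilde{\mathcal V}$ that approximate the column space $\mathcal U_r$ and the row space $\mathcal V_r$ of $X$. Their accuracy is described by the principal angles

$$\theta_u=\angle[\mathcal U_r,\widetilde{\mathcal U}],\qquad \theta_v=\angle[\mathcal V_r,\widetilde{\mathcal V}].$$

The usual way to use them is to multiply the unknown on both sides by weight matrices, and then to run a greedy algorithm [1] or minimize the nuclear norm [2]–[5]. The analysis of such a method cannot tell whether another method would extract more from the same prior. We ask how many measurements a prior with given angles is worth, and whether an efficient algorithm can obtain the whole saving.

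We answer both questions. In the simplest case, all angles are at most $\theta$ and $\sigma=0$. Then the number of measurements that is necessary and sufficient for a worst-case relative squared error $E\in(0,1)$ is

$$p=rn\left[1+\sqrt{1-E}-\frac{E\cot^2\theta}{\sqrt{1-E}}\right]_++o(rn). \tag{2}$$

The last term in the bracket is the saving due to the prior.

### A. Contributions

1. *An optimal greedy algorithm.* We define an error function $\mathcal E$ by a fixed-point equation for $r\times r$ matrices. After $T$ rounds, our algorithm has squared error at most $\mathcal E+5/(T+5)+o(1)$. This holds for every matrix and prior, with no restriction on the condition number or the angles (Theorem 1).
2. *A matching lower bound.* On random instances with prescribed angles and core, no estimator has error below $\mathcal E-o(1)$, even if it knows these parameters. The noiseless case is included (Theorem 2).
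3. *Closed forms.* We derive the minimax law (2) (Theorem 3). We also show that the threshold for vanishing error depends only on how many angles are nonzero (Corollary 1).

### B. Related Works and Key Differences

Fazael Ardakani et al. [1] add weights to the greedy method ADMiRA [6] and analyze it under a restricted isometry condition. They choose the weights heuristically and leave the optimal choice open. Eftekhari et al. [3] and Fazael Ardakani et al. [5] give isometry conditions for weighted nuclear norm minimization. Daei et al. [4] tune the weights through the statistical dimension, and Zhang et al. [7] add a correlation term. Each of these results concerns one family of methods, in the regime where $p$ exceeds the $r(2n-r)$ degrees of freedom. Ours apply to all estimators, and show that for a fixed inexact prior the noiseless gain lies entirely below that number.

Eftekhari et al. [3, Remark 4] ask, for matrix completion, whether one can interpolate between order $r^2$ samples with a perfect prior and order $rn$ with none. They observe that exact recovery has a discontinuity at $\theta=0$. For Gaussian measurements, (2) gives the interpolation at every positive error. Yang and Ma [8] bound the error of completion with inexact side information, without exact constants.

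Without a prior, Romanov and Gavish [9] give evidence that message passing succeeds near the number of degrees of freedom. Schülke et al. [10] predict the Bayes error for random factors by the nonrigorous replica method. Xu et al. [11] prove exact Bayes errors for rotationally invariant matrices of rank proportional to $n$, with positive noise. We treat all ranks $r=o(n)$, subspace priors and zero noise, and our algorithmic guarantee is for deterministic matrices.

Several of our tools are known. We use the Gaussian conditioning method of Bolthausen [12] and Bayati and Montanari [13], and randomized block Krylov iteration [14]. The map (4) below has the form of state evolution for low-rank denoising [15]. Proving optimality by integrating the error of an algorithm is the area argument of [16], [17]. Reeves and Pfister [18] study the information gained from each additional measurement.

### C. Outline and Notations

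Section II gives the algorithm, Section III the results, and Section IV numerical values. The proofs are in the appendices.

We write $\|\cdot\|$ for the spectral or Euclidean norm, $\Pi_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$, and $\Pi^\perp_{\mathcal S}=I-\Pi_{\mathcal S}$. A best rank-$r$ approximation of $Z$ is $[Z]_r$. For $r\times r$ matrices, $\operatorname{tr}$ is the trace **divided by $r$**. Operations and inequalities on pairs of matrices are componentwise. A term $o_P(1)$ tends to zero in probability, and a term $O_P(1)$ is bounded in probability. The Gram–Schmidt process outputs $0$ for a vector in the span of its predecessors.

Throughout, $n\to\infty$, $p/(rn)\to\alpha\in(0,\infty)$, and $\sigma$ is fixed. The priors have dimension $r'$ with $r\le r'=o(n)$. The matrix and the priors do not depend on $\mathcal A$ or $\xi$. The rank and the angles may vary with $n$.

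## II. Algorithm Formulation

The algorithm grows a left subspace $\mathcal L$ and a right subspace $\mathcal R$, starting from the priors. As in ADMiRA, new directions come from a proxy obtained by applying $\mathcal A^*$ to a residual. Here the proxy is multiplied by the current subspaces, and no direction is ever discarded. The residual is also corrected for the reuse of the measurements. Put

$$\varepsilon=(r'/n)^{1/4},\qquad k=\lceil\log^2\varepsilon\rceil,\qquad p_1=\lceil\sqrt\varepsilon\,rn\rceil .$$

**Algorithm 1.** *Input:* $\mathcal A,y,\widetilde{\mathcal U},\widetilde{\mathcal V},r$ and the number of rounds $T$.

Set aside $2T+1$ batches of $p_1$ measurements, and call the remaining measurements $(\mathcal A_0,y_0)$. Form $\mathcal L$ and $\mathcal R$ by adding to $\widetilde{\mathcal U}$ and $\widetilde{\mathcal V}$ independent uniformly random subspaces of dimension $\lceil\varepsilon n\rceil$. For $t=0,\dots,T$:

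1. *Fit.* With an unused batch $(\mathcal A',y')$, set $X_t=[\,p_1^{-1}\Pi_{\mathcal L}(\mathcal A'^*y')\Pi_{\mathcal R}\,]_r$. If $t=T$, return $X_T$.
2. *Proxy.* With an unused batch $(\mathcal A'',y'')$, set $z_j=y_0-\mathcal A_0X_j$ and $z_j'=y''-\mathcal A''X_j$ for $j\le t$. Let $(b_j)$ and $(b_j')$ be their Gram–Schmidt sequences, and set
$$Y_t=\mathcal A_0^*\Big(\sum_{j\le t}\langle z_t',b_j'\rangle\, b_j\Big).$$
3. *Expand.* Repeat $k$ times: $(\mathcal L,\mathcal R)\leftarrow(\mathcal L+Y_t\mathcal R,\ \mathcal R+Y_t^{\mathsf T}\mathcal L)$.

All steps are standard linear algebra and take polynomial time. For fixed $T$, the batches use $o(p)$ measurements. A round multiplies the larger of the two dimensions by at most $k+1$, so both stay below

$$D=(k+1)^T(r'+\lceil\varepsilon n\rceil)=o(\sqrt\varepsilon\,n). \tag{3}$$

## III. Main Results

Normalize $\|X\|_F=1$. Let $U,V\in\mathbb R^{n\times r}$ contain the principal vectors of $\mathcal U_r,\mathcal V_r$ relative to the priors. With $S_u=\operatorname{diag}(\sin\theta_u)$ and $S_v=\operatorname{diag}(\sin\theta_v)$, we have

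$$U^{\mathsf T}\Pi^\perp_{\widetilde{\mathcal U}}U=S_u^2,\qquad V^{\mathsf T}\Pi^\perp_{\widetilde{\mathcal V}}V=S_v^2,\qquad X=UCV^{\mathsf T}/\sqrt r .$$

The *core* $C$ satisfies $\operatorname{tr}CC^{\mathsf T}=1$ and need not be diagonal.

**Definition 1.** For $s>0$ and a pair $Q=(Q_u,Q_v)$ of positive semidefinite $r\times r$ matrices, put

$$N_u=sS_uCQ_vC^{\mathsf T}S_u,\qquad N_v=sS_vC^{\mathsf T}Q_uCS_v,$$

$$\Psi_s(Q)=\big(I-S_u(I+N_u)^{-1}S_u,\ \ I-S_v(I+N_v)^{-1}S_v\big), \tag{4}$$

and $e(Q)=1-\operatorname{tr}(Q_uCQ_vC^{\mathsf T})$. The map $\Psi_s$ preserves the semidefinite order, so its iterates from $(I,I)$ decrease to its largest fixed point $Q(s)$. Let $P(s)=I-Q(s)$, $m(s)=e(Q(s))$ and $m(\infty)=0$. Define

$$s^*=\sup\{s>0:\ s(\sigma^2+m(s))\le\alpha\},\qquad \mathcal E(\alpha,\sigma)=m(s^*).$$

Informally, $s$ is the signal-to-noise ratio of the proxy, and $Q$ records how much of $U$ and $V$ has been captured. The next lemma is the reason the greedy algorithm cannot stall at a suboptimal error.

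**Lemma 1.** For $0<s<s'$ the following hold.

(a) $sC^{\mathsf T}P_u(s)C\preceq I$, $\ sCP_v(s)C^{\mathsf T}\preceq I$, and $sm(s)\le2$.

(b) $(s/s')P(s)\preceq P(s')\preceq P(s)$.

(c) $m$ is continuous and nonincreasing, and $\big(m(s)-m(s')\big)^2\le \frac4s\big(s'm(s')-sm(s)\big)$.

*Proof.* See Appendix A.

In particular $sm(s)$ is nondecreasing. If $s^*$ is finite, then $s^*(\sigma^2+\mathcal E)=\alpha$. Part (c) therefore gives, for $\alpha'\ge\alpha$,

$$0\le\mathcal E(\alpha,\sigma)-\mathcal E(\alpha',\sigma)\le2\sqrt{(1+\sigma^2)(\alpha'/\alpha-1)}. \tag{5}$$

**Theorem 1.** Fix $T$. For every sequence of rank-$r$ matrices with $\|X\|_F=1$ and every sequence of priors, Algorithm 1 satisfies

$$\|X_T-X\|_F^2\le\mathcal E(\alpha,\sigma)+\frac5{T+5}+o_P(1).$$

*Proof.* See Appendix B.

A lower bound cannot hold for a single matrix, since an estimator could simply output that matrix. We therefore average over instances with the same parameters. Given $C,\theta_u,\theta_v$, let $\widetilde U,\widetilde V,W_u,W_v$ be independent $n\times r$ standard Gaussian matrices, and set

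$$U=\frac{\widetilde U(I-S_u^2)^{1/2}+W_uS_u}{\sqrt n},\qquad V=\frac{\widetilde V(I-S_v^2)^{1/2}+W_vS_v}{\sqrt n},\qquad X=\frac{UCV^{\mathsf T}}{\sqrt r}. \tag{6}$$

The priors are the column spaces of $\widetilde U$ and $\widetilde V$. If $r'>r$, we add independent random directions, which carry no information. Up to $o_P(1)$, the matrices $U,V$ are orthonormal and the principal angles are $\theta_u,\theta_v$.

**Theorem 2.** For every $\sigma\ge0$ and every sequence of cores and of angles in $[0^\circ,90^\circ]$, the model (6) satisfies

$$\inf_{\widehat X}\mathbb E\|\widehat X-X\|_F^2=\mathcal E(\alpha,\sigma)+o(1).$$

The infimum is over all functions of $\mathcal A,y,\widetilde U,\widetilde V,C,\theta_u,\theta_v$ and $\sigma$.

*Proof.* See Appendix C.

**Theorem 3.** Let $\sigma=0$ and fix $\theta\in(0^\circ,90^\circ]$. Consider all rank-$r$ matrices with $\|X\|_F\le1$ and all priors whose principal angles are at most $\theta$. The minimax risk $\inf_{\widehat X}\sup\mathbb E\|\widehat X-X\|_F^2$ tends to $0$ if $\alpha\ge2$. If $\alpha<2$, it tends to

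$$1-q^2,\qquad q=\tfrac12\Big[(\alpha-1)\sin^2\theta+\sqrt{(\alpha-1)^2\sin^4\theta+4\cos^2\theta}\Big]. \tag{7}$$

Algorithm 1, followed by projection onto the Frobenius unit ball, attains this limit up to $5/(T+5)$.

**Corollary 1.** Fix $r$, the angles and an invertible core. Let $k_u$ and $k_v$ count the nonzero angles in $\theta_u$ and $\theta_v$. Then $\mathcal E(\alpha,0)=0$ if and only if $\alpha r\ge k_u+k_v$.

*Proofs.* See Appendix D.

**Remark 1.** Solving (7) for $\alpha$ gives (2). By Corollary 1, every nonzero angle, however small, costs $n$ measurements if the error is to vanish.

**Remark 2.** Theorem 2 covers the methods of [1]–[5] with any weights computed from the data, the priors, the angles and the core. In this regime no such choice of weights improves on Algorithm 1 as $T\to\infty$.

**Remark 3.** The experiments in [1], at $n=30$, report gains from priors that are nearly orthogonal to the true subspaces. The error $\mathcal E$ is nondecreasing in every angle. At $90^\circ$ the priors in (6) are independent of $X$. Thus an orthogonal prior of dimension $o(n)$ is asymptotically worth the same as no prior.

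**Remark 4.** The results are asymptotic and concern square matrices and Gaussian operators. They do not cover matrix completion or rank proportional to $n$. Where $\mathcal E=0$, they assert vanishing error rather than exact recovery.

## IV. Numerical Values

The table lists the limiting minimax risk, evaluated from (7). No simulation is involved.

| $\theta$ | $\alpha\downarrow0$ | $\alpha=0.5$ | $\alpha=1$ | $\alpha=1.5$ | $\alpha=1.9$ | $\alpha\ge2$ |
|---|---|---|---|---|---|---|
| $10^\circ$ | 0.059 | 0.045 | 0.030 | 0.015 | 0.003 | 0 |
| $30^\circ$ | 0.438 | 0.351 | 0.250 | 0.134 | 0.028 | 0 |
| $60^\circ$ | 0.938 | 0.880 | 0.750 | 0.479 | 0.115 | 0 |
| $90^\circ$ | 1 | 1 | 1 | 0.750 | 0.190 | 0 |

The first column is $1-\cos^4\theta$, the error of projecting $X$ onto the priors. At $\alpha=1$ the risk is $\sin^2\theta$. Without a prior, the risk is $1$ for $\alpha\le1$ and $\alpha(2-\alpha)$ for $1\le\alpha\le2$.

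## Appendix A: Proof of Lemma 1

For invertible $S$ we have $S(I+SKS)^{-1}S=(S^{-2}+K)^{-1}$. Hence $\Psi_s(Q)$ increases with $s$ and $Q$ and decreases with each angle. It follows that $Q(s)$ increases with $s$ and decreases with each angle. Convexity of $x\mapsto(1+x)^{-1}$ gives, for $0<\mu\le1$,

$$\Psi_{\mu s}(Q)=\Psi_s(\mu Q)\succeq\mu\Psi_s(Q)+(1-\mu)(I-S_u^2,\ I-S_v^2). \tag{8}$$

**Reduction to angles in $(0^\circ,90^\circ)$.** Suppose all squared cosines are at least $c_0>0$. If $Q\succeq(1-\delta)Q'\succeq0$ with $0\le\delta\le1$, then (8) and $\Psi_s\preceq I$ give

$$\Psi_s(Q)\succeq(1-(1-c_0)\delta)\Psi_s(Q').$$

Starting with $\delta=1$, we see that the fixed point is unique and attracts all iterates. By compactness, it is continuous in the angles on $[0^\circ,90^\circ)$.

If the angles increase to arbitrary limits, the fixed points decrease to a fixed point of the limiting map. This limit dominates the largest fixed point, so it equals it. It therefore suffices to prove the lemma for angles in $(0^\circ,90^\circ)$.

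**(a)** Let $f(x)=(1-1/x)_+$, with $f(0)=0$. The singular value decomposition of $C$ shows that $(f(sCC^{\mathsf T}),f(sC^{\mathsf T}C))$ is a fixed point when all angles are $90^\circ$. So $Q(s)$ dominates this pair, which gives both matrix inequalities. The bound on $sm(s)$ follows from

$$m(s)\le\operatorname{tr}(C^{\mathsf T}P_uC)+\operatorname{tr}(CP_vC^{\mathsf T}). \tag{9}$$

**(b)** The right inequality is monotonicity. Let $\lambda=s'/s$, $P=P(s)$ and $Q'=I-P/\lambda$. By (a) and $S_u^{-2}\succeq I$,

$$\big(I-\Psi_{s'}(Q')_u\big)^{-1}=\lambda P_u^{-1}-(\lambda-1)\big(S_u^{-2}-sCP_vC^{\mathsf T}\big)\preceq\lambda P_u^{-1}.$$

The same holds for $v$. So $\Psi_{s'}(Q')\preceq Q'$, and iterating gives $Q(s')\preceq Q'$.

**(c)** By (b), $m$ is nonincreasing and locally Lipschitz. Evaluate $N_u,N_v$ at $Q(s)$ and put

$$a_u(s)=\operatorname{tr}N_u(I+N_u)^{-1}=s\operatorname{tr}(P_uCQ_vC^{\mathsf T}).$$

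Define $a_v$ symmetrically. Then $sm(s)=a_u(s)+s\operatorname{tr}(CP_vC^{\mathsf T})$, and the last term is nondecreasing by (b). Also $N_u(s')\succeq\lambda N_u(s)$ and $\operatorname{tr}N_u(s)\le s$. With $N=N_u(s)$, the Cauchy–Schwarz inequality gives

$$s'm(s')-sm(s)\ge\operatorname{tr}\frac{(\lambda-1)N}{(I+\lambda N)(I+N)}\ge\Big(1-\frac1\lambda\Big)\operatorname{tr}\frac N{(I+N)^2}\ge\Big(1-\frac1\lambda\Big)\frac{a_u(s)^2}s .$$

The same holds with $a_v$. Therefore $(sm)'\ge(a_u+a_v)^2/(4s^2)$ almost everywhere.

Next, (b) gives $Q(s')-Q(s)\preceq(\lambda-1)P(s')$. Hence

$$m(s)-m(s')\le(\lambda-1)\big(a_u(s')+a_v(s')\big)/s',$$

and $|m'|\le(a_u+a_v)/s^2$ almost everywhere. Together these give $s^2(m')^2\le4(sm)'$. Finally,

$$\big(m(s)-m(s')\big)^2\le\int_s^{s'}x^2m'(x)^2dx\int_s^{s'}\frac{dx}{x^2}\le\frac4s\big(s'm(s')-sm(s)\big).\qquad\blacksquare$$

## Appendix B: Proof of Theorem 1

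We use two standard facts about an $N\times d$ standard Gaussian matrix. Its norm is at most $\sqrt N+\sqrt d+O_P(1)$. For $N\ge d$, its smallest singular value is at least $\sqrt N-\sqrt d-O_P(1)$.

For later use we weaken the hypotheses. We assume only that $X=UCV^{\mathsf T}/\sqrt r$ with $\operatorname{tr}CC^{\mathsf T}=1$, and that

$$\|U^{\mathsf T}U-I\|=o(\varepsilon),\qquad U^{\mathsf T}\Pi^\perp_{\widetilde{\mathcal U}}U\preceq(1+o(\varepsilon))S_u^2, \tag{10}$$

and likewise for $V$. Thus the angles may be upper bounds. Since $\sqrt{r/n}\le\varepsilon^2$, the model (6) satisfies (10) with probability tending to one.

Let $(\mathcal L_l,\mathcal R_l)$, for $0\le l\le L=Tk$, be the successive subspaces. Round $t$ starts at $l=tk$. Put

$$Q^l=(U^{\mathsf T}\Pi_{\mathcal L_l}U,\ V^{\mathsf T}\Pi_{\mathcal R_l}V),\qquad e_t=\|X-\Pi_{\mathcal L_{tk}}X\Pi_{\mathcal R_{tk}}\|_F^2=e(Q^{tk})+o(1).$$

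The sequence $e_t$ is nonincreasing. The initial random subspaces have dimension $\lceil\varepsilon n\rceil\gg r$. So, with probability tending to one,

$$Q^l\succeq(\varepsilon/2)I\quad\text{for all }l. \tag{11}$$

**Step 1: the fit.** Split each measurement matrix of the batch into its components along and orthogonal to $X$. This gives

$$p_1^{-1}\mathcal A'^*y'=(1+o_P(1))X+p_1^{-1}\|y'\|\,G,$$

where $G$ is standard Gaussian and independent of the current subspaces. After projection, the noise has spectral norm $O_P(\sqrt{D/p_1})$. For $M$ of rank at most $r$, we have $\|[M+Z]_r-M\|_F\le2\sqrt{2r}\,\|Z\|$. By (3), $rD/p_1\to0$. Hence

$$\|X-X_t\|_F^2=e_t+o_P(1). \tag{12}$$

**Step 2: the law of the proxy.** Let $\xi_0$ be the noise in $y_0$. The map $\mathcal B(Z,c)=\mathcal A_0Z+c\,\xi_0$ on $\mathbb R^{n\times n}\oplus\mathbb R$ is standard Gaussian. Put $E_j=(X-X_j,\sigma)$, so that $z_j=\mathcal BE_j$. Let $(F_j)$ be the Gram–Schmidt sequence of $(E_j)$. Then $(b_j)$ is also the Gram–Schmidt sequence of $(\mathcal BF_j)$.

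Condition on the batches, the initial subspaces, and $\mathcal BF_j,\mathcal B^*b_j$ for $j<t$. These determine $F_t$. The compression of $\mathcal B$ to the orthogonal complements of the earlier $F_j$ and $b_j$ is still standard Gaussian. Also $b_t\perp\mathcal BF_j$ for $j<t$. So if $F_t\ne0$,

$$\mathcal B^*b_t=\chi_tF_t+\bar G_t-\sum_{i\le t}\langle\bar G_t,F_i\rangle F_i . \tag{13}$$

Here $\chi_t$ is the length of a fresh standard Gaussian vector of dimension $(1-o(1))p$, and $\bar G_t=(G_t,g_t)$ is a fresh standard Gaussian element of $\mathbb R^{n\times n}\oplus\mathbb R$. If $F_t=0$, then $b_t=b_t'=0$.

We may therefore generate the run from independent $\bar G_0,\dots,\bar G_{T-1}$ and further independent randomness $\omega$. The latter contains the batches, the initial subspaces and the vectors defining the $\chi_j$.

The batch $\mathcal A''$, together with its noise, maps the nonzero $F_j$ to independent standard Gaussian vectors. Hence

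$$\langle z_t',b_j'\rangle/\sqrt{p_1}=\langle E_t,F_j\rangle+o_P(\|E_t\|).$$

Rescale $Y_t$ so that its coefficients $c_j$ form a unit vector. By (13), $Y_t-\sum_jc_jG_j$ is the matrix part of $\sqrt p\,H$, where

$$H\in\operatorname{span}(E_0,\dots,E_t),\qquad \big\|H-E_t/\|E_t\|\big\|=o_P(1).$$

Write $H=h\,(X,\sigma)+(K,0)$ with $K\in\operatorname{span}(X_0,\dots,X_t)$. Projecting away from the matrices with columns in $\mathcal L_{tk}$ and rows in $\mathcal R_{tk}$ gives

$$\big|h-1/\|E_t\|\big|\sqrt{\sigma^2+e_t}=o_P(1).$$

Fix $\delta>0$. Until Step 6 we consider the event $\sigma^2+e_t\ge\delta$. On it, (12) gives

$$Y_t=\sqrt{s\,rn}\,X+\sum_jc_jG_j+\sqrt p\,K,\qquad s=\frac{ph^2}{rn}=\frac{(1+o_P(1))\,\alpha}{\sigma^2+e_t}. \tag{14}$$

**Step 3: the noise along the queried directions.** Define

$$\mathcal T_l=\{Z:\Pi^\perp_{\mathcal L_l}Z\,\Pi^\perp_{\mathcal R_l}=0\},\qquad \mathcal K_l=\mathcal T_l+\mathbb RX,$$

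with $\mathcal L_{-1}=\mathcal R_{-1}=\{0\}$. Let $\mathcal F_l$ be generated by $\omega$, all $g_j$, and all $\Pi_{\mathcal K_i}G_j$ with $i\le l$.

The expansion from $l$ to $l+1$ uses only $\Pi_{\mathcal T_l}Y_t$. The matrix parts of the relevant $F_i$ lie in $\mathcal K_l$. By (13) and induction, $\mathcal L_{l+1}$ and $\mathcal R_{l+1}$ are $\mathcal F_l$-measurable. The same induction shows that, given $\mathcal F_l$, the components of the $G_j$ orthogonal to $\mathcal K_l$ are independent standard Gaussians.

Let $B_l$ be the unit matrix along $\Pi^\perp_{\mathcal T_l}X$, or zero if this projection vanishes. Then $\mathcal K_l=\mathcal T_l\oplus\mathbb RB_l$. Given $\mathcal F_{l-1}$, the variable $\langle G_j,B_l\rangle$ has mean $\langle B_l,B_{l-1}\rangle\langle G_j,B_{l-1}\rangle$ and variance at most one. Therefore

$$\mathbb E\langle G_j,B_l\rangle^2\le l+2. \tag{15}$$

Let $\widehat V_l$ be an $\mathcal F_{l-1}$-measurable orthonormal basis of the column space of $(\Pi_{\mathcal R_l}-\Pi_{\mathcal R_{l-1}})V$. It has at most $r$ columns. With auxiliary independent standard Gaussian matrices $G'_{j,l}$, define

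$$\Xi_{j,l}=\big(\Pi^\perp_{\mathcal K_{l-1}}G_j+\Pi_{\mathcal K_{l-1}}G'_{j,l}\big)\widehat V_l .$$

Given $\mathcal F_{l-1}$ and the earlier auxiliary matrices, these blocks are independent and standard Gaussian. They are determined by $\mathcal F_l$ and the auxiliary matrices up to index $l$. After padding each block to $r$ columns with independent Gaussians, all blocks with $j<T$ and $l<L$ therefore form one $n\times TLr$ standard Gaussian matrix $\Xi$.

If $Z\in\mathcal T_{l-1}$, then $Z\widehat V_l$ has its columns in $\mathcal L_{l-1}$. So, modulo columns in $\mathcal L_{l-1}$,

$$G_j\widehat V_l\equiv\Xi_{j,l}+\langle G_j-G'_{j,l},B_{l-1}\rangle\,B_{l-1}\widehat V_l .$$

By (15), the last terms have total squared Frobenius norm $O_P(L^2)$.

Now let $l$ belong to round $t$, and put $\widehat V=[\widehat V_0,\dots,\widehat V_l]$. Its columns are orthonormal and lie in $\mathcal R_l$, and $V^{\mathsf T}\widehat V\widehat V^{\mathsf T}V=Q^l_v$. By (14), modulo columns in $\mathcal L_l$,

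$$Y_t\widehat V/\sqrt n\equiv\sqrt s\,UCV^{\mathsf T}\widehat V+\Gamma .$$

Up to $O_P(L/\sqrt n)$ in norm, $\Gamma$ is $\Xi/\sqrt n$ composed with an isometry of the form $x\mapsto(c_jx)_j$. Let $\mathcal S$ be the column space of $\Pi^\perp_{\widetilde{\mathcal U}}U$. It is deterministic and has dimension at most $r$. Bounding $\|\Xi\|$ and $\|\Pi_{\mathcal S}\Xi\|$ gives, simultaneously for all $l$ and all unit vectors $c$,

$$\|\Gamma\|\le1+\eta,\qquad\|\Pi_{\mathcal S}\Gamma\|\le\eta,\qquad\eta=O_P\big(L\sqrt{r/n}\big)=o_P(\varepsilon). \tag{16}$$

**Step 4: one expansion.** The space $\mathcal L_{l+1}$ contains $\widetilde{\mathcal U}$, $\mathcal L_l$ and the columns of $Y_t\widehat V$. For all vectors $a$ and $x$, (10) and (16) give

$$\begin{aligned}\operatorname{dist}(Ua,\mathcal L_{l+1})^2&\le\big\|\Pi^\perp_{\widetilde{\mathcal U}}U(a-\sqrt s\,CV^{\mathsf T}\widehat Vx)-\Gamma x\big\|^2\\&\le(1+o_P(\varepsilon))\Big(\|S_u(a-\sqrt s\,CV^{\mathsf T}\widehat Vx)\|^2+\|x\|^2\Big).\end{aligned}$$

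The minimum of the last bracket over $x$ is $a^{\mathsf T}(I-\Psi_s(Q^l)_u)\,a$. The left side equals $a^{\mathsf T}(U^{\mathsf T}U-Q_u^{l+1})\,a$. The transposed argument applies to $V$. Thus $Q^{l+1}\succeq\Psi_s(Q^l)-o_P(\varepsilon)I$. By (11), uniformly in $l$,

$$Q^{l+1}\succeq(1-o_P(1))\,\Psi_s(Q^l). \tag{17}$$

**Step 5: one round.** Fix $\lambda>1$. If $Q^l\succeq\mu\,Q(s/\lambda)$, then (8) and (17) give

$$Q^{l+1}\succeq(1-o_P(1))\,\Psi_{s/\lambda}\big(\lambda\mu\,Q(s/\lambda)\big)\succeq(1-o_P(1))\min(1,\lambda\mu)\,Q(s/\lambda).$$

By (11) we can start from $\mu=\varepsilon/2$. Since $k\gg\log(1/\varepsilon)$, the round ends with $\mu=1-o_P(1)$. As $\lambda>1$ is arbitrary, Lemma 1(b) yields

$$Q^{(t+1)k}\succeq Q\Big(\frac\alpha{\sigma^2+e_t}\Big)-o_P(1)I. \tag{18}$$

**Step 6: all rounds.** Let $g(x)=m(\alpha/(\sigma^2+x))$. Since $m$ is nonincreasing, $g$ is nondecreasing. Since $sm(s)$ is nondecreasing and at most $2$, $g$ is $(2/\alpha)$-Lipschitz.

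By (18), $e_{t+1}\le g(e_t)+o_P(1)$ when $\sigma^2+e_t\ge\delta$. Otherwise $e_{t+1}\le e_t<\delta$. As $\delta$ is arbitrary, $e_t\le\bar e_t+o_P(1)$, where $\bar e_0=1$ and $\bar e_{t+1}=g(\bar e_t)$.

Since $g(\mathcal E)=\mathcal E$, the gaps $x_t=\bar e_t-\mathcal E$ lie in $[0,1]$, and a zero gap stays zero. If $x_t>0$, apply Lemma 1(c) with $s=\alpha/(\sigma^2+\bar e_t)$ and $s'\uparrow s^*$. This gives

$$x_{t+1}^2\le\frac4s\big(\alpha-s(\sigma^2+m(s))\big)=4(x_t-x_{t+1}).$$

While the gaps are positive, it follows that $1/x_{t+1}-1/x_t\ge1/(4+x_{t+1})\ge1/5$. Hence $x_T\le5/(T+5)$, and (12) completes the proof. $\blacksquare$

We record one more consequence. For $\sigma>0$ and $T\ge1$, (18), Lemma 1(b) and the bound on $x_{T-1}$ give

$$Q^L\succeq Q(s^*)-\Big(\frac5{\sigma^2T}+o_P(1)\Big)I. \tag{19}$$

## Appendix C: Proof of Theorem 2

All entropies $h$ and mutual informations $\mathsf I$ are conditional on $\mathcal A,\widetilde U,\widetilde V$. Let $M(a)\le1$ be the minimum mean squared error from $\lfloor arn\rfloor$ measurements. Run Algorithm 1, project its output onto the Frobenius ball of radius $2$, and let $T\to\infty$. Since $\mathbb E\|X\|_F^4$ is bounded, Appendix B gives, for every $a>0$,

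$$M(a)\le\mathcal E(a,\sigma)+o(1). \tag{20}$$

For the reverse inequality, we show that a better estimator would make the measurements more predictable than their entropy allows. Steps 1–3 establish the entropy bound

$$\frac2{rn}h(y)\ge\int_0^\alpha\log\big(2\pi e(\sigma^2+\mathcal E(a,\sigma))\big)\,da-o(1). \tag{21}$$

**Step 1: a deterministic inequality.** Let $\sigma>0$. For $\gamma\ge0$ and $x\in\{u,v\}$, put $S_{x,\gamma}^2=S_x^2(I+\gamma S_x^2)^{-1}$. Let

$$\kappa(\gamma)=\operatorname{tr}P_u(s^*)+\operatorname{tr}P_v(s^*),$$

computed with these smaller angles. Smaller angles increase both $Q(s)$ and $s^*$. So $\kappa$ is nonincreasing, with values in $[0,2]$. We claim that for every $\bar\gamma>0$,

$$\int_0^{\bar\gamma}\big(\operatorname{tr}S_{u,\gamma}^2+\operatorname{tr}S_{v,\gamma}^2-\kappa(\gamma)\big)d\gamma\ge\int_0^\alpha\log\Big(1+\frac{\mathcal E(a,\sigma)}{\sigma^2}\Big)da-\frac{2\alpha}{\bar\gamma\sigma^2}. \tag{22}$$

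The function $s(\sigma^2+m(s))$ has slope at least $\sigma^2$, so $s^*$ converges along the limits of angles used in Appendix A. By dominated convergence we may assume that all angles lie in $(0^\circ,90^\circ)$. Define

$$\Phi(a,\gamma)=\min_{0\prec P\preceq I}\Big\{a\log\Big(1+\frac{e(I-P)}{\sigma^2}\Big)+\sum_{x\in\{u,v\}}\operatorname{tr}\big[S_{x,\gamma}^{-2}P_x-I-\log P_x+\log S_{x,\gamma}^2\big]\Big\}.$$

The minimum exists because the objective diverges as $P$ becomes singular. Let $a>0$, let $P$ be a minimizer, and put $s=a/(\sigma^2+e(I-P))$.

The logarithm lies below its tangent. So $P$ remains a minimizer when the first term is replaced by $s\,e(I-P)$. For fixed $P_v$, the new objective is strictly convex in $P_u$, with unconstrained minimizer

$$\big(S_{u,\gamma}^{-2}+sC(I-P_v)C^{\mathsf T}\big)^{-1}\preceq I .$$

The same holds with the roles exchanged. Hence $I-P$ is the unique fixed point of $\Psi_s$ for the reduced angles, and $s(\sigma^2+m(s))=a$. This determines $s$, so the minimizer is unique.

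The envelope theorem now shows that $\partial_a\Phi(a,0)$ is the integrand on the right of (22). It also shows that $-\partial_\gamma\Phi(\alpha,\gamma)$ is the integrand on the left. We have $\Phi(0,0)=0$. The choice $P_x=S^2_{x,\bar\gamma}\preceq I/\bar\gamma$ gives $\Phi(\alpha,\bar\gamma)\le2\alpha/(\bar\gamma\sigma^2)$. This proves (22).

**Step 2: proof of (21) for $\sigma>0$.** Fix $\delta>0$ and a multiple $\bar\gamma$ of $\delta$. Introduce auxiliary observations

$$Z_l=\sqrt{n\delta}\,(U,V)+\text{independent standard Gaussian noise},\qquad1\le l\le\bar\gamma/\delta .$$

Their collection $Z$ is conditionally independent of $y$ given $(U,V)$. Therefore

$$\mathsf I(U,V;y)\ge\mathsf I(Z;y)=\mathsf I(U,V;Z)-\mathsf I(U,V;Z\mid y). \tag{23}$$

The first term on the right involves only Gaussian variables. It equals

$$\frac{rn}2\sum_x\operatorname{tr}\log(I+\bar\gamma S_x^2)=\frac{rn}2\int_0^{\bar\gamma}\big(\operatorname{tr}S^2_{u,\gamma}+\operatorname{tr}S^2_{v,\gamma}\big)d\gamma .$$

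For the second term, condition on the priors and $Z_1,\dots,Z_l$. The rows of $\sqrt nU$ and $\sqrt nV$ are then independent Gaussians with covariances $S^2_{u,l\delta}$ and $S^2_{v,l\delta}$. With the normalized conditional means as new priors, this is again the model (6), with the reduced angles. By (19), Algorithm 1 finds subspaces of dimension at most $D=o(n)$ such that

$$\mathbb E\big(\|\Pi_{\mathcal L}^\perp U\|_F^2+\|\Pi^\perp_{\mathcal R}V\|_F^2\big)\le r\Big(\kappa(l\delta)+\frac{10}{\sigma^2T}+o(1)\Big).$$

Split $Z_{l+1}$ into its components inside and outside these subspaces. A signal of expected energy $w$, observed in $d$ dimensions with standard Gaussian noise, conveys at most $\frac d2\log(1+w/d)\le w/2$ nats. The inside components therefore convey at most $Dr\log(1+n\delta/D)=o(rn)$. For the outside components we use the bound $w/2$. Letting $T\to\infty$,

$$\mathsf I(U,V;Z_{l+1}\mid y,Z_1,\dots,Z_l)\le\frac{rn}2\big(\delta\,\kappa(l\delta)+o(1)\big).$$

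By monotonicity, $\delta\sum_{0\le l<\bar\gamma/\delta}\kappa(l\delta)\le\int_0^{\bar\gamma}\kappa+2\delta$. Insert these bounds in (23) and use (22). Then let $\delta\to0$ and $\bar\gamma\to\infty$. Since $h(y)=\mathsf I(U,V;y)+\frac p2\log(2\pi e\sigma^2)$, we obtain (21).

**Step 3: proof of (21) for $\sigma=0$.** Here we assume that $\mathcal E(\alpha',0)\ge c$ for some fixed $\alpha'>\alpha$ and $c>0$. Constants may depend on $\alpha,\alpha',c$. Given $\mathcal A$ and the priors, $y=F(w)$ is a quadratic function of the standard Gaussian vector $w=(W_u,W_v)$. Let $J$ be its Jacobian. We first show that $J$ has full row rank almost surely and that

$$\mathbb E\|J^\dagger\|^8=O(1). \tag{24}$$

Put $s'=\alpha'/\mathcal E(\alpha',0)\le\alpha'/c$ and $\tau=c(\alpha'-\alpha)/(4\alpha')$. Let $\nu$ be the total number of eigenvalues of $S_uCC^{\mathsf T}S_u$ and $S_vC^{\mathsf T}CS_v$ that are at least $\tau$. By (9), Lemma 1(a) and $P_x\preceq S_x^2$,

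$$\alpha'=s'm(s')\le\nu/r+2s'\tau .$$

Hence $\nu\ge r(\alpha+\alpha')/2$.

The differential of $X$ with respect to $w$ is

$$(\dot W_u,\dot W_v)\mapsto\big(\dot W_uS_uCV^{\mathsf T}+UCS_v\dot W_v^{\mathsf T}\big)/\sqrt{rn}.$$

Restrict the rows of $\dot W_u$ and $\dot W_v$ to the eigenspaces just counted, and require $U^{\mathsf T}\dot W_u=0$. The two summands are then orthogonal. The resulting subspace has dimension $N\ge(n-r)\nu\ge(1+c_1)p$ for a constant $c_1>0$. On it, the differential has singular values at least $\rho\sqrt{\tau/(rn)}$, where $\rho$ is the smaller of the least singular values of $U$ and $V$.

Since $\mathcal A$ is independent of $(U,V)$, it follows that

$$JJ^{\mathsf T}\succeq\frac{\rho^2\tau}{rn}GG^{\mathsf T}$$

for a $p\times N$ standard Gaussian matrix $G$. For any $d\times N$ standard Gaussian matrix with $N-d\ge4$, [19, Proposition 10.4] states that

$$\Pr\Big\{\|G^\dagger\|\ge\frac{e\sqrt N}{N-d+1}\,x\Big\}\le x^{-(N-d+1)},\qquad x\ge1 .$$

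Applying this to $G$, $\sqrt nU^{\mathsf T}$ and $\sqrt nV^{\mathsf T}$ proves (24).

Now let $y^{(t)}=F(w)+\sqrt t\,\xi$ for $t>0$, and put $\zeta=(w,\xi)$. The Jacobian $[J,\sqrt tI]$ has the right inverse

$$R=[J,\sqrt tI]^{\mathsf T}(JJ^{\mathsf T}+tI)^{-1}.$$

It is smooth and bounded in $\zeta$, with bounded derivatives. Direct differentiation gives, for every coordinate derivative $\partial$,

$$\|R\|\le\|J^\dagger\|,\qquad\|\partial R\|_F\le3\|J^\dagger\|^2\|\partial J\|_F .$$

Let $R_i$ be the $i$th column of $R$, and put $d_i=\langle R_i,\zeta\rangle-\operatorname{div}R_i$. For smooth test functions $\varphi$, Gaussian integration by parts gives

$$\mathbb E_\zeta\,\partial_i\varphi(y^{(t)})=\mathbb E_\zeta\,\varphi(y^{(t)})\,d_i,\qquad\mathbb E_\zeta\,d_i^2\le\mathbb E_\zeta\big(\|R_i\|^2+\|\nabla R_i\|_F^2\big);$$

see [20, Section 1.3]. So the $i$th coordinate of the score of $y^{(t)}$ is $-\mathbb E_\zeta[d_i\mid y^{(t)}]$.

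The Hessian of $F_i$ has squared Frobenius norm at most $2\|A_i\|_F^2/n^2$. Averaging over $\mathcal A$ and the priors, the Fisher information of $y^{(t)}$ is therefore at most

$$\mathbb E\Big[p\|J^\dagger\|^2+18\|J^\dagger\|^4\sum_i\frac{\|A_i\|_F^2}{n^2}\Big]=O(p),$$

uniformly in $t$, by (24) and Cauchy–Schwarz.

By de Bruijn's identity, $\frac d{dt}h(y^{(t)})$ is half this Fisher information. Entropy is upper semicontinuous under weak convergence with converging second moments, so we may integrate from zero. This gives $h(y)\ge h(y^{(t)})-O(tp)$. Apply Step 2 with noise variance $t$, use $t+\mathcal E(a,\sqrt t)\ge\mathcal E(a,0)$, and let $t\to0$ after $n\to\infty$. This proves (21).

**Step 4: conclusion.** A new matrix $A_{i+1}$ is independent of $X$ and of the earlier data. The posterior mean from $i$ measurements therefore predicts $y_{i+1}$ with mean squared error $\sigma^2+M(i/(rn))$. The chain rule and the Gaussian maximum-entropy bound give

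$$\frac2{rn}h(y)\le\int_0^{p/(rn)}\log\big(2\pi e(\sigma^2+M(a))\big)\,da. \tag{25}$$

Suppose that, along a subsequence, the optimal error is at most $\mathcal E(\alpha,\sigma)-2c$ for a fixed $c>0$. By (5), there are fixed $\alpha<\alpha_1<\alpha_2$ with

$$\mathcal E(\alpha_2,\sigma)\ge\mathcal E(\alpha,\sigma)-c\ge c .$$

So (21) holds with $\alpha_1$ in place of $\alpha$, including when $\sigma=0$. Comparing it with (25) for $\lfloor\alpha_1rn\rfloor$ measurements gives

$$\int_0^{\lfloor\alpha_1rn\rfloor/(rn)}\log\frac{\sigma^2+M(a)}{\sigma^2+\mathcal E(a,\sigma)}\,da\ge-o(1).$$

The positive part of the integrand is bounded, and it tends to zero pointwise by (20). For each $a\in(\alpha,\alpha_1)$, monotonicity of $M$ gives $M(a)\le\mathcal E(a,\sigma)-c$ for large $n$. The integrand there is at most $-c/(1+\sigma^2)$. By Fatou's lemma the integral has a negative upper limit, which is a contradiction. $\blacksquare$

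## Appendix D: Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Without noise, Algorithm 1 commutes with scaling of $X$. So for the upper bound we may take $\|X\|_F=1$. Condition (10) holds with $S_u=S_v=\sin\theta\,I$ in any orthonormal bases. We choose the singular vectors, so that $C$ is diagonal.

First let $\theta<90^\circ$ and put $a=\cot^2\theta$. Then $Q_u(s)=Q_v(s)$ is diagonal. Its $j$th entry is the solution $q\in[\cos^2\theta,1)$ of

$$\lambda=\frac1{1-q}-\frac aq$$

at $\lambda=sC_{jj}^2$. Hence $sm(s)=r^{-1}\sum_j\phi(sC_{jj}^2)$, where

$$\phi(\lambda)=\lambda(1-q^2)=1+q-a\,\frac{1-q^2}q .$$

Both $\lambda$ and $\phi$ increase with $q$, and $\phi$ runs from $0$ to $2$. Moreover,

$$\frac{d\lambda}{d\phi}=1+\frac{q^2}{(1+a)q^2+a}\Big(\frac1{(1-q)^2}-1-a\Big).$$

Since $1/(1-q)\ge1+a$, both factors in the last term are nonnegative and increasing. Therefore $\phi$ is concave.

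Jensen's inequality gives $sm(s)\le\phi(s)$, with equality for $C=I$. As $\mathcal E(\alpha,0)=\alpha/s^*$, the error is largest for $C=I$. For this core it is zero when $\alpha\ge2$. For $\alpha<2$ it is $1-q^2$, where $\phi=\alpha$. That equation reads

$$q^2-(\alpha-1)\sin^2\theta\,q-\cos^2\theta=0,$$

which gives (7).

For $\theta=90^\circ$ we have $q=(1-1/\lambda)_+$. Then $\phi(\lambda)=\lambda$ for $\lambda\le1$ and $\phi(\lambda)=2-1/\lambda$ otherwise. This function is also concave, and it again gives (7).

Theorem 1 holds along every sequence of instances, and the loss is bounded after projection. This proves the upper bound uniformly over the class.

For the lower bound, take the model (6) with $C=I$ and all angles equal to $\theta'<\theta$. Multiply $X$ by $1-\delta$ for a fixed $\delta\in(0,1)$. The resulting instance belongs to the class with probability tending to one. Estimators may be restricted to the unit ball, so the remaining event contributes $o(1)$. By Theorem 2, the minimax risk is at least $(1-\delta)^2$ times the value at $\theta'$, minus $o(1)$. Let $\delta\to0$ and $\theta'\to\theta$. $\blacksquare$

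**Proof of Corollary 1.** The matrices in Lemma 1(a) have ranks $k_u$ and $k_v$. So (9) gives $sm(s)\le(k_u+k_v)/r$.

Since $C$ is invertible, Lemma 1(a) also gives $Q(s)\to I$ as $s\to\infty$. Hence $k_u$ eigenvalues of $N_u$ and $k_v$ eigenvalues of $N_v$ tend to infinity. In the notation of Appendix A,

$$sm(s)=a_u+a_v+s\operatorname{tr}(P_uCP_vC^{\mathsf T})\ge a_u+a_v\to(k_u+k_v)/r .$$

Thus $s^*=\infty$ exactly when $\alpha r\ge k_u+k_v$. Otherwise $\mathcal E(\alpha,0)=\alpha/s^*>0$. $\blacksquare$

## References

[1] H. S. Fazael Ardakani, S. Daei and F. Haddadi, "A greedy algorithm for matrix recovery with subspace prior information," arXiv:1907.11868, 2019.

[2] A. Aravkin, R. Kumar, H. Mansour, B. Recht and F. J. Herrmann, "Fast methods for denoising matrix completion formulations, with applications to robust seismic data interpolation," *SIAM J. Sci. Comput.*, 2014.

[3] A. Eftekhari, D. Yang and M. B. Wakin, "Weighted matrix completion and recovery with prior subspace information," *IEEE Trans. Inf. Theory*, 2018; arXiv:1612.01720.

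[4] S. Daei, A. Amini and F. Haddadi, "Optimal weighted low-rank matrix recovery with subspace prior information," arXiv:1809.10356, 2018.

[5] H. S. Fazael Ardakani, S. Daei and F. Haddadi, "Multi-weight nuclear norm minimization for low-rank matrix recovery in presence of subspace prior information," arXiv:2005.10878, 2020.

[6] K. Lee and Y. Bresler, "ADMiRA: Atomic decomposition for minimum rank approximation," *IEEE Trans. Inf. Theory*, 2010.

[7] X. Zhang, W. Cui and Y. Liu, "Recovery of structured signals with prior information via maximizing correlation," arXiv:1710.10062, 2017.

[8] Y. Yang and C. Ma, "Sample-efficient inductive matrix completion with noise and inexact side-information," arXiv:2605.17189, 2026.

[9] E. Romanov and M. Gavish, "Near-optimal matrix recovery from random linear measurements," *Proc. Natl. Acad. Sci. USA*, 2018.

[10] C. Schülke, P. Schniter and L. Zdeborová, "Phase diagram of matrix compressed sensing," *Phys. Rev. E*, 2016.

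[11] Y. Xu, A. Maillard, L. Zdeborová and F. Krzakala, "Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications," arXiv:2503.14121, 2025.

[12] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, 2014.

[13] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[14] C. Musco and C. Musco, "Randomized block Krylov methods for stronger and faster approximate singular value decomposition," *NeurIPS*, 2015.

[15] T. Lesieur, F. Krzakala and L. Zdeborová, "Constrained low-rank matrix estimation: Phase transitions, approximate message passing and applications," *J. Stat. Mech.*, 2017.

[16] C. Méasson, A. Montanari and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, 2008.

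[17] Y. Deshpande and A. Montanari, "Information-theoretically optimal sparse PCA," *IEEE ISIT*, 2014.

[18] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[19] N. Halko, P. G. Martinsson and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, 2011.

[20] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006.
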